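# Non-explosive risk-sensitive continuous-time Markov decision processes: finite-horizon optimality for all but one risk parameter under compactness and continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the finite-horizon risk-sensitive criterion for continuous-time Markov decision processes with Borel spaces and history-dependent policies. We assume only a compactness-continuity condition and non-explosion under deterministic Markov policies. There is no drift condition, and the cost rates may have any sign and any growth. We show that the value function is the minimal nonnegative solution of the optimality equation in integral form. We then prove that, for each initial state, an optimal deterministic Markov policy exists for every nonzero risk parameter with at most one exception. The only possible exception is the risk-seeking parameter at which the value passes from finite to infinite, and an example with two actions shows that it can occur. Above this threshold the solution is unique among nonnegative functions bounded by a multiple of the value.

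**Keywords** Continuous-time Markov decision process · Finite horizon · Risk-sensitive criterion · Critical risk parameter · Minimal solution · Optimal policy

## 1 Introduction

In a continuous-time Markov decision process (CTMDP), a controller chooses the transition rates $q(dy|x,a)$ and the cost rates $c(x,a)$ of a pure jump process. The risk-sensitive criterion ranks the total cost $Y$ on $[0,T]$ by its certainty equivalent $\delta^{-1}\ln\mathbb E e^{\delta Y}$. A controller minimizing this quantity is risk-averse if $\delta>0$ and risk-seeking if $\delta<0$.

For denumerable states, the finite-horizon problem was solved by Ghosh and Saha (2014) for bounded rates, and by Wei (2016) for unbounded transition rates and bounded costs. Guo and Zhang (2019) treat Borel spaces and costs unbounded on both sides. Besides compactness and continuity, they require functions $V_0,V_1\ge1$ and constants $\rho,M$ such that, for all feasible $(x,a)$,

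- **(H1)** $\int V_0(y)q(dy|x,a)\le\rho V_0(x)$, and the jump rate at $x$ is at most $MV_0(x)$;
- **(H2)** $e^{2T|\delta c(x,a)|}\le MV_0(x)$;
- **(H3)** $\int V_1^2(y)q(dy|x,a)\le\rho V_1^2(x)$ and $V_0^2\le MV_1$;
- **(H4)** $\int V_0(y)q(dy|x,a)$ is continuous in $a$.

Their Theorem 4.1 states that, for $\delta>0$, the value function is the only $V_0$-bounded solution of the optimality equation (OE) with $V_1$-bounded time derivative, and that a deterministic Markov policy is optimal. They describe the case $\delta<0$ as similar and omit it.

Guo, Liu and Zhang (2019) use conditions of the same form for denumerable states, with time-dependent data and a terminal cost. Feynman–Kac arguments with weight functions have also been applied to piecewise deterministic processes (Huang et al. 2020) and to games (Zhang et al. 2021; Golui 2024). A different approach is due to Yi Zhang (2017) and to Xin Guo and Yi Zhang (2020). It needs no drift condition and allows explosion, but it is restricted to $\delta>0$ and $c\ge0$.

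To our knowledge, the finite-horizon problem without weight functions has not been settled for signed costs or for $\delta<0$. We treat both cases in the time-homogeneous model of Guo and Zhang (2019). Throughout this introduction, compactness-continuity and non-explosion are assumed.

First, for every $\delta\ne0$ the value function is the minimal solution of the OE. For $\delta>0$, one deterministic Markov policy is optimal at all initial times and states. None of (H1)–(H4) is needed; see Propositions 4.1 and 4.2.

Second, the case $\delta<0$ behaves differently at this level of generality. Each initial pair $(t,x)$ has a threshold $\delta_*(t,x)\in[-\infty,0]$, below which the value is infinite. We prove that an optimal deterministic Markov policy exists for every nonzero $\delta\neq\delta_*(t,x)$; see Theorem 4.1. Below the threshold this rests on a uniform boundedness principle: if each deterministic Markov policy has finite expected utility, then so does their supremum; see Proposition 4.4.

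Third, above the threshold we obtain uniqueness in a class whose weight is the value function itself. Under (H1) and (H2) alone, we also obtain uniqueness among signed $V_0^\theta$-bounded functions for every $\theta\in[1/2,1)$. The theorem of Guo and Zhang (2019) follows as a special case; see Corollary 4.1 and Remark 4.3.

Finally, we show that these results are sharp in three respects. An optimal policy can fail to exist at $\delta=\delta_*(t,x)$, although the value is finite. It can fail to exist for $\delta>0$ and $c\le0$ if explosion is allowed. Uniqueness can fail for $\theta=1$.

Several of our tools are classical. Monotone iteration towards a minimal solution goes back to Feller (1940), Strauch (1966) and Blackwell (1967). State-dependent uniformization was used for exponential utility by Zhang (2017). Hölder's inequality is used for integrability in both 2019 papers cited above. The proof of Proposition 4.4 combines a localization in time with the mixing of occupation measures (Derman and Strauch 1966), chattering (Warga 1972) and a gliding hump.

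Section 2 formulates the problem and Section 3 contains the auxiliary lemmas. The main results are proved in Section 4, and the examples are given in Section 5.

## 2 The optimal control problems

**Notation** Functions, kernels and policies are Borel measurable. We write $I_D$ for the indicator of $D$ and $\mu(h):=\int h\,d\mu$, and we set $0\cdot\infty:=0$. The horizon $T>0$ is fixed.

The model is
$$\{S,\ A,\ (A(x),x\in S),\ c(x,a),\ q(dy|x,a)\}.$$
Here $S$ and $A$ are Borel spaces, the action sets $A(x)\subset A$ are nonempty, and $K:=\{(x,a):a\in A(x)\}$ is a Borel set. The cost rate $c$ is real-valued on $K$, and $c(x,\cdot)$ is bounded for each $x$. The signed kernel $q$ satisfies $q(S|x,a)=0$, and
$$q^+(D|x,a):=q(D\setminus\{x\}|x,a)\ge0,\qquad q(x,a):=q^+(S|x,a),\qquad \sup_{a\in A(x)}q(x,a)<\infty .$$
A probability measure on $A(x)$ written in place of $a$ means integration over $a$. Put $\mathcal S:=[0,T]\times S$.

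**Definition 2.1** A policy is a sequence $\pi=(\pi_n)_{n\ge0}$ of stochastic kernels $\pi_n(da|h_n,s)$ concentrated on $A(x_n)$, where $h_n=(t_0,x_0,\dots,t_n,x_n)$ and $s\in[0,T]$. It is randomized Markov if $\pi_n(da|h_n,s)=\sigma(da|s,x_n)$ for one kernel $\sigma$. It is deterministic Markov if, in addition, $\sigma(\cdot|s,x)$ is concentrated at a point $f(s,x)$. These three classes are denoted by $\Pi$, $\Pi_m^r$ and $\Pi_m^d$.

This is the usual representation of predictable policies (Kitaev and Rykov 1995). Under $\mathbb P^\pi_{t,x}$ the process starts from $(T_0,X_0)=(t,x)$. Given $h_n$, and with $r_s:=\pi_n(\cdot|h_n,s)$, the next jump $(T_{n+1},X_{n+1})$ has distribution
$$e^{-\int_{t_n}^s q(x_n,r_v)dv}\,q^+(dy|x_n,r_s)\,ds\qquad\text{on }(t_n,T]\times S .$$
With the remaining probability, all later jump times equal $\infty$. Let $T_\infty:=\lim_nT_n$.

For $s<T_\infty$, let $x_s$ and $\pi_s$ be the current state and action distribution. For $\delta\neq0$, define
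$$Z_s:=e^{\delta\int_t^sc(x_v,\pi_v)dv},\qquad J_\delta(\pi,t,x):=\mathbb E^\pi_{t,x}\big[Z_TI_{\{T_\infty>T\}}\big].$$
Under the assumptions of Theorem 4.1 the indicator equals one almost surely for every policy (Remark 4.1), so $J_\delta$ is the usual criterion. The value function is
$$J^*_\delta(t,x):=\operatorname*{opt}_{\pi\in\Pi}J_\delta(\pi,t,x),$$
where opt means inf if $\delta>0$ and sup if $\delta<0$. This corresponds to minimizing the certainty equivalent in both cases.

**Definition 2.2** A policy $\pi$ is optimal at $(t,x)$ if $J_\delta(\pi,t,x)=J^*_\delta(t,x)$.

By Hölder's inequality,
$$J_\delta(\pi,t,x)^p\le J_{p\delta}(\pi,t,x)\qquad(p>1).\tag{2.1}$$
Define the *critical parameter*
$$\delta_*(t,x):=\inf\{\delta<0:\ J_\delta^*(t,x)<\infty\},\qquad\inf\emptyset:=0 .$$
By (2.1), $J^*_\delta(t,x)$ is finite for $\delta_*(t,x)<\delta<0$ and infinite for $\delta<\delta_*(t,x)$. We drop the subscript $\delta$ when it is fixed, and we write $J(\pi)$ for $J(\pi,\cdot,\cdot)$.

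## 3 Preliminaries

We use two assumptions.

**Assumption 3.1** For each $x\in S$ and each Borel set $D\subset S$, the set $A(x)$ is compact, and $c(x,a)$ and $q(D|x,a)$ are continuous in $a\in A(x)$.

**Assumption 3.2** $\mathbb P^f_{t,x}(T_\infty>T)=1$ for all $f\in\Pi_m^d$ and $(t,x)\in\mathcal S$.

**Remark 3.1** Assumption 3.1 is Assumption 4.1 of Guo and Zhang (2019) without (H4). By their Lemma 3.1(a), (H1) implies Assumption 3.2.

Assumption 3.1 is in force throughout Sections 3 and 4. It allows us to use the following selection theorem (Brown and Purves 1973, Corollary 1, applied to $\arctan F$).

*If $F:[0,T]\times K\to[-\infty,\infty]$ is Borel and lower semicontinuous in $a$, then $\min_aF$ is Borel, and some $f\in\Pi_m^d$ attains the minimum at every point of $\mathcal S$.*

In particular, the function
$$m(x):=1+\max_{a\in A(x)}\big[q(x,a)+|\delta c(x,a)|\big]$$
is Borel. Define a nonnegative kernel by
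$$N(D|x,a):=q^+(D|x,a)+\big[m(x)+\delta c(x,a)-q(x,a)\big]I_D(x).$$
It satisfies
$$1\le N(\{x\}|x,a)\le N(S|x,a)\le2m(x).\tag{3.1}$$
For functions $u$ on $\mathcal S$ and $\sigma\in\Pi_m^r$, put
$$Nu(s,x,a):=\int_Su(s,y)N(dy|x,a),\qquad N_\sigma u(s,x):=Nu\big(s,x,\sigma(\cdot|s,x)\big),$$
$$Ru(t,x):=\int_t^Te^{-m(x)(s-t)}u(s,x)\,ds,\qquad b(t,x):=e^{-m(x)(T-t)},\qquad L_\sigma:=RN_\sigma .$$
A superscript $(p)$ indicates that $\delta$ is replaced by $p\delta$ in these definitions, including that of $m$.

The OE in integral form is
$$u=Bu:=b+R\Big(\operatorname*{opt}_{a}Nu\Big),\qquad u:\mathcal S\to[0,\infty].\tag{3.2}$$
Suppose that $u$ solves (3.2) and $u(t,x)<\infty$. Then $u(\cdot,x)$ is absolutely continuous on $[t,T]$, and for a.e. $s\in[t,T]$,
$$u'(s,x)+\operatorname*{opt}_{a\in A(x)}\Big[\delta c(x,a)u(s,x)+\int_Su(s,y)q(dy|x,a)\Big]=0,\qquad u(T,x)=1.\tag{3.3}$$
Conversely, a real-valued solution of (3.3) on $\mathcal S$ that is absolutely continuous in time satisfies $u=Bu$. To see this, multiply by $e^{-m(x)s}$ and integrate.

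**Lemma 3.1** *(a) If $u$ is bounded, then $Nu$ is continuous in $a$.*

*(b) If $u\ge0$, then $Nu$ is lower semicontinuous in $a$, and $\inf_aNu$ and $\sup_aNu$ are Borel.*

*(c) If $|u|^p\le W$ for some $p>1$, and $\sup_aNW(s,x,a)<\infty$, then $Nu(s,x,\cdot)$ is finite and continuous.*

*Proof* Part (a) holds for simple functions by Assumption 3.1, and extends by uniform approximation and (3.1). For (b), note that $N(u\wedge k)\uparrow Nu$ and apply the selection theorem. For (c), truncating $u$ at $\pm k$ changes $Nu$ by at most $k^{1-p}NW$. Hence $Nu(s,x,\cdot)$ is a uniform limit of continuous functions. □

The next lemma relates the operators to one sojourn of the process. Fix $(t,x)$ and a Borel family $(r_s)$ of probability measures on $A(x)$. Put
$$d_0(s):=N(\{x\}|x,r_s),\qquad e_r(s):=\exp\int_t^s\big[\delta c(x,r_v)-q(x,r_v)\big]dv .$$

**Lemma 3.2** *Let $\iota\in\{0,1\}$, and let $y,d_1:[t,T]\to[0,\infty]$ be Borel. If*
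$$y(s)\ge\iota\, b(s,x)+\int_s^Te^{-m(x)(v-s)}\big[d_0(v)y(v)+d_1(v)\big]dv\tag{3.4}$$
*holds for $s=t$ and for a.e. $s\in[t,T]$, then*
$$y(t)\ge\iota\, e_r(T)+\int_t^Te_r(s)d_1(s)\,ds .$$
*If $y$ is integrable, the same implication holds with both inequalities reversed.*

*Proof* Let $\Delta(s):=\int_t^sd_0(v)dv$, so that $e_r(s)=e^{-m(x)(s-t)}e^{\Delta(s)}$. Substitute (3.4) repeatedly into itself. This gives the asserted bound with $e^{\Delta}$ replaced by $\sum_{j<n}\Delta^j/j!$, plus the remainder
$$\int_t^Te^{-m(x)(s-t)}\frac{\Delta(s)^{n-1}}{(n-1)!}\,d_0(s)y(s)\,ds .$$
The remainder is nonnegative. Since $d_0$ is bounded, it tends to zero when $y$ is integrable. □

Given $\pi\in\Pi$ and $(t,x)$, let $r_s:=\pi_0(\cdot|t,x,s)$. Let $\pi'$ be the policy followed after the first jump, that is, $\pi'_n(\cdot|h_n,s):=\pi_{n+1}(\cdot|t,x,h_n,s)$. The functions $J^n(\pi,t,x):=\mathbb E^\pi_{t,x}[Z_TI_{\{T_n>T\}}]$ increase from $J^0=0$ to $J$. Conditioning on the first jump gives
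$$J^{n+1}(\pi,t,x)=e_r(T)+\int_t^Te_r(s)\int_SJ^n(\pi',s,y)\,q^+(dy|x,r_s)\,ds.\tag{3.5}$$
The same identity holds with $J$ on both sides.

**Lemma 3.3** *(a) If $u\ge0$ and $u\ge b+R(\sup_aNu)$, then $u\ge J(\pi)$ for all $\pi\in\Pi$.*

*(b) Let $0=u_0\le u_1\le\cdots$ be bounded functions with $u_{n+1}\le b+R(\inf_aNu_n)$. Then $u_n\le J(\pi)$ for all $n$ and all $\pi\in\Pi$.*

*(c) For $\sigma\in\Pi_m^r$, we have $J(\sigma)=\sum_{n\ge0}L_\sigma^nb$. This is the minimal nonnegative solution of $u=b+L_\sigma u$.*

*Proof* (a) Apply Lemma 3.2 with $\iota=1$, $y=u(\cdot,x)$ and $d_1(s)=\int u(s,z)q^+(dz|x,r_s)$. By (3.5), if $u\ge J^n(\pi)$ for all $\pi$, then $u\ge J^{n+1}(\pi)$ for all $\pi$. Now let $n\to\infty$.

(b) Since $u_n\le u_{n+1}$, the function $y=u_{n+1}(\cdot,x)$ satisfies the reverse of (3.4) with $\iota=1$ and $d_1(s)=\int u_n(s,z)q^+(dz|x,r_s)$. If $u_n\le J(\pi')$, then Lemma 3.2 and (3.5) give $u_{n+1}(t,x)\le J(\pi,t,x)$. The claim follows by induction.

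(c) The series $U:=\sum_nL_\sigma^nb$ is the minimal nonnegative solution of $u=b+L_\sigma u$. For $\pi=\sigma$ we have $\pi'=\sigma$, so the two preceding arguments apply with $N_\sigma$ in place of $\sup_aN$ and $\inf_aN$. The first gives $U\ge J(\sigma)$. The second applies to $u_0:=0$, $u_{n+1}:=\min\{n+1,\,b+L_\sigma u_n\}$. This sequence increases to a solution of $u=b+L_\sigma u$, so $U\le J(\sigma)$. □

Non-explosion enters through the following lemma.

**Lemma 3.4** *Suppose that Assumption 3.2 holds. Let $f\in\Pi_m^d$ and $p>1$, and let $u,W:\mathcal S\to[0,\infty]$ satisfy $u^p\le W$ and $W\ge L_f^{(p)}W$. If $u\le L_fu$ on $\{W<\infty\}$, then $u=0$ on $\{W<\infty\}$.*

*Proof* Let $W(t,x)<\infty$. By (3.1), $W(\cdot,x)$ is integrable on $[t,T]$, and hence so is $u(\cdot,x)$. Apply Lemma 3.2 with $\iota=0$ to $W$ at the parameter $p\delta$, and to $u$ at the parameter $\delta$. We obtain, for $n=1$,
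$$\mathbb E^f_{t,x}\big[Z_{T_n}^pW(T_n,X_n)I_{\{T_n\le T\}}\big]\le W(t,x),\qquad u(t,x)\le\mathbb E^f_{t,x}\big[Z_{T_n}u(T_n,X_n)I_{\{T_n\le T\}}\big].$$
The first inequality shows that $W(T_1,X_1)<\infty$ almost surely on $\{T_1\le T\}$. Since $(T_n,X_n)$ is a Markov chain under $f$, both inequalities extend to all $n$. Hölder's inequality now gives
$$u(t,x)\le W(t,x)^{1/p}\,\mathbb P^f_{t,x}(T_n\le T)^{1-1/p}\longrightarrow0 .\qquad\square$$

## 4 The existence of optimal Markov policies

We treat in turn $\delta>0$, the OE for $\delta<0$, the range $\delta_*<\delta<0$, and the range $\delta<\delta_*$.

**Proposition 4.1** *Under Assumption 3.1, the following assertions hold for $\delta>0$.*

*(a) $J^*$ is Borel and is the minimal solution of (3.2).*

*(b) Some $f^*\in\Pi_m^d$ attains $\min_aNJ^*$ everywhere, and it is optimal at every point of $\mathcal S$.*

*(c) If $\psi$ solves (3.2) and $\psi\le CJ^*$ for a constant $C$, then $\psi=J^*$.*

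*Proof* Put $u_0:=0$ and $u_{n+1}:=\min\{n+1,Bu_n\}$. This sequence increases to a Borel function $\varphi$, which lies below every solution of (3.2). The continuous functions $Nu_n(s,x,\cdot)$ increase to $N\varphi(s,x,\cdot)$ on the compact set $A(x)$, so their minima increase to $\min_aN\varphi(s,x,a)$. Hence $\varphi=B\varphi$.

Lemma 3.3(b) gives $\varphi\le J^*$. By Lemma 3.1(b) and the selection theorem, some $f^*\in\Pi^d_m$ attains $\min_aN\varphi$. Then $\varphi=b+L_{f^*}\varphi$, so $\varphi\ge J(f^*)$ by Lemma 3.3(c). This proves (a) and (b).

For (c), we have $\psi\ge J^*$ by (a), and $\psi\le b+L_{f^*}\psi$. Iterating, and using $J^*=\sum_jL_{f^*}^jb$, we get
$$\psi\le\sum_{j<n}L_{f^*}^jb+C\sum_{j\ge n}L_{f^*}^jb .$$
The right side tends to $J^*$ wherever $J^*$ is finite. □

**Remark 4.1** Take $c\equiv0$ and $\delta=1$, so that $J(\pi,t,x)=\mathbb P^\pi_{t,x}(T_\infty>T)$. By Proposition 4.1(b), Assumption 3.2 implies non-explosion under every $\pi\in\Pi$. By Proposition 4.1(a), the constant $1$ is the minimal solution of (3.2) in this case if and only if Assumption 3.2 holds. Thus, without Assumption 3.2, the minimal solution is not the optimal expected utility even for zero cost.

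For $\delta<0$ we use the truncated kernels
$$N^{[k]}(dy|x,a):=I_{\{m(x)\le k\}}N(dy|x,a),$$
whose mass is at most $2k$. A superscript $[k]$ marks objects built from $N^{[k]}$. For $\sigma\in\Pi_m^r$, induction gives
$$(RN_\sigma^{[k]})^n1\le\frac{(2kT)^n}{n!},\qquad(N_\sigma^{[k]}R)^n1\le\frac{(2kT)^n}{n!}.\tag{4.1}$$

**Proposition 4.2** *Under Assumption 3.1, for $\delta<0$ the function $J^*$ is Borel, is the minimal solution of (3.2), and equals $\sup_{f\in\Pi_m^d}J(f)$.*

*Proof* The iterates $(B^{[k]})^n0$ increase in $n$ and are bounded by $e^{2k(T-t)}$. Suprema commute with increasing limits, so their limit $\varphi_k$ is a bounded Borel fixed point of $B^{[k]}$. By Lemma 3.1(a), some $f_k\in\Pi_m^d$ satisfies $\varphi_k=b+L^{[k]}_{f_k}\varphi_k$. Then (4.1) and Lemma 3.3(c) give
$$\varphi_k=\sum_n(L_{f_k}^{[k]})^nb\le J(f_k).$$
The functions $\varphi_k$ increase to a solution $\varphi$ of (3.2). By Lemma 3.3(a), every solution of (3.2) dominates $J^*$. Hence $\varphi\le\sup_fJ(f)\le J^*\le\varphi$, and $\varphi$ is minimal. □

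For $\delta<0$ the supremum in the OE need not be attained, and a policy attaining it need not be optimal. Both difficulties disappear above the critical parameter.

**Proposition 4.3** *Suppose that Assumptions 3.1 and 3.2 hold and $\delta<0$. Let $\psi$ solve (3.2), with $\psi\le CJ^*$ for a constant $C$. Then there is $g\in\Pi_m^d$ such that, whenever $\delta>\delta_*(t,x)$,*
$$\psi(t,x)=J(g,t,x)=J^*(t,x),$$
*and $g(s,x)$ attains $\sup_aN\psi(s,x,a)$ for a.e. $s\in[t,T]$.*

*Proof* For rational $p>1$, let $W_p:=C^pJ^*_{p\delta}$. By (2.1), $\psi^p\le W_p$. The set
$$D:=\bigcup_{p\in\mathbb Q,\ p>1}\Big\{(s,x):\ \sup_aNW_p(s,x,a)<\infty\Big\}$$
is Borel. By Lemma 3.1(c), $N\psi$ is continuous in $a$ at the points of $D$. Hence some $g\in\Pi_m^d$ attains $\sup_aN\psi$ on $D$.

Fix $p$ and write $W:=W_p$. Proposition 4.2 at the parameter $p\delta$ gives
$$W\ge R^{(p)}\big(\sup_aN^{(p)}W\big)\ge L_g^{(p)}W .$$
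Let $W(t,x)<\infty$. Then $\sup_aN^{(p)}W(s,x,a)<\infty$ for a.e. $s\in[t,T]$. The measures $N(\cdot|x,a)$ and $N^{(p)}(\cdot|x,a)$ differ only in their masses at $x$, which are controlled by (3.1). So, for these $s$, we have $(s,x)\in D$, and each $N(\cdot|x,a)$ is concentrated on $\{y:W(s,y)<\infty\}$. In particular,
$$\psi=b+L_g\psi\qquad\text{on }\{W<\infty\}.$$

We also have $J(g)=b+L_gJ(g)$ and $J(g)\le J^*\le\psi$. Define $u:=\psi-J(g)$ on $\{W<\infty\}$ and $u:=0$ elsewhere. Then $u\ge0$, $u^p\le W$, and $u=L_gu$ on $\{W<\infty\}$. By Lemma 3.4, $u=0$.

Finally, if $\delta>\delta_*(t,x)$, some rational $p>1$ satisfies $p\delta>\delta_*(t,x)$, and then $W_p(t,x)<\infty$. □

Below the critical parameter the OE does not single out any action. We therefore construct the optimal policy directly.

**Proposition 4.4** *Suppose that Assumption 3.1 holds and $\delta<0$. If $J^*(t,x)=\infty$, then $J(f,t,x)=\infty$ for some $f\in\Pi_m^d$.*

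*Proof* We take $t=0$; the general case is the same argument on $[t,T]$. Suppose, to the contrary, that $J(f,0,x)<\infty$ for all $f\in\Pi_m^d$. By Proposition 4.2, these numbers are unbounded.

*Step 1: occupation measures.* Define a measure on $\mathcal S$ by $\gamma(h):=Rh(0,x)$. For $\sigma\in\Pi_m^r$, regard $P_\sigma:=N_\sigma R$ as a kernel on $\mathcal S$. Let $I_s$ be the indicator of $[0,s]\times S$, and put
$$\mu_\sigma:=\sum_{n\ge0}\gamma P_\sigma^n,\qquad\Phi(\sigma,s):=b(0,x)+\mu_\sigma(I_sN_\sigma b).$$
By Lemma 3.3(c), $\Phi(\sigma,T)=J(\sigma,0,x)$. The function $\Phi(\sigma,s)$ is nondecreasing in $s$. Since $P_\sigma$ moves forward in time, $\Phi(\sigma,s)$ depends only on the restriction of $\sigma$ to $[0,s]\times S$.

The identity $\mu_\sigma=\gamma+\mu_\sigma P_\sigma$ can be written as
$$\mu_\sigma(h)=\tilde\mu_\sigma(Rh),\qquad\text{where }\tilde\mu_\sigma(h):=h(0,x)+\mu_\sigma(N_\sigma h).\tag{4.2}$$
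So $\mu_\sigma(\{s\}\times S)=0$ for every $s$. Moreover, $R(I_sb)(v,y)=(s-v)^+b(v,y)\le T(I_sb)(v,y)$, and therefore
$$\mu_\sigma(I_sb)\le T\,\Phi(\sigma,s).\tag{4.3}$$

By (4.1), $\mu_\sigma^{[k]}$ is finite and is the only finite solution of $\mu=\gamma+\mu P_\sigma^{[k]}$. As $k\to\infty$, we have $\mu^{[k]}_\sigma\uparrow\mu_\sigma$ and $\Phi^{[k]}\uparrow\Phi$. For $f\in\Pi_m^d$, the measure $d\nu_f:=b\,d\mu_f$ is finite by (4.3).

In Steps 2 and 3 we prove the following claim.

*For all $f\in\Pi_m^d$, $\zeta>0$ and $M<\infty$, there is $f'\in\Pi_m^d$ with*
$$\nu_f(\{f'\ne f\})<\zeta\qquad\text{and}\qquad J(f',0,x)>M.\tag{4.4}$$

*Step 2: a randomized perturbation.* Let $\Phi^*(s):=\sup_{g\in\Pi_m^d}\Phi(g,s)$. This function is nondecreasing, finite at $0$ and infinite at $T$. So there are arbitrarily close times $s_1<s_2$ with $\Phi^*(s_1)<\infty=\Phi^*(s_2)$. The time marginal of $\nu_f$ is finite and has no atoms, so we may require
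$$\nu_f([s_1,s_2]\times S)<\zeta/3 .$$

Choose $\lambda\in(0,1)$ with $\lambda T\Phi^*(s_1)/(1-\lambda)<\zeta/3$. Then choose $g\in\Pi_m^d$ with $\lambda\Phi(g,s_2)>M$. Finally choose $k$ so large that
$$\lambda\Phi^{[k]}(g,s_2)>M,\qquad\nu_f(\mathcal S)-\mu_f^{[k]}(b)<\zeta/3 .$$

Put $\alpha:=(1-\lambda)\mu_f^{[k]}$ and $\beta:=\lambda\mu_g^{[k]}$. Let $\eta:\mathcal S\to[0,1]$ be a Borel version of $d\beta/d(\alpha+\beta)$. Let $\bar\sigma\in\Pi_m^r$ use $g$ with probability $\eta$ and $f$ with probability $1-\eta$. Then
$$(\alpha+\beta)N^{[k]}_{\bar\sigma}=\alpha N_f^{[k]}+\beta N_g^{[k]},$$
so $\alpha+\beta$ solves $\mu=\gamma+\mu P^{[k]}_{\bar\sigma}$. Hence $\mu^{[k]}_{\bar\sigma}=\alpha+\beta$, and
$$\Phi^{[k]}(\bar\sigma,s_2)=(1-\lambda)\Phi^{[k]}(f,s_2)+\lambda\Phi^{[k]}(g,s_2)>M .$$

Define $\sigma$ like $\bar\sigma$, with $w:=\eta I_{s_2}$ in place of $\eta$. The two policies agree up to time $s_2$, so
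$$\Phi^{[k]}(\sigma,T)>M.\tag{4.5}$$
By (4.3),
$$\mu_f^{[k]}(I_{s_1}b\eta)\le\frac{(\alpha+\beta)(I_{s_1}b\eta)}{1-\lambda}=\frac{\beta(I_{s_1}b)}{1-\lambda}\le\frac{\lambda T\Phi^*(s_1)}{1-\lambda}<\frac\zeta3 .$$
Consequently,
$$\nu_f(w)\le\mu_f^{[k]}(I_{s_1}b\eta)+\big[\nu_f(\mathcal S)-\mu_f^{[k]}(b)\big]+\nu_f([s_1,s_2]\times S)<\zeta.\tag{4.6}$$

*Step 3: removing the randomization.* Let $\chi_j(s,y)$ equal $1$ if $js-\lfloor js\rfloor<w(s,y)$, and $0$ otherwise. Let $g_j\in\Pi_m^d$ equal $g$ where $\chi_j=1$ and $f$ elsewhere. For bounded Borel $h\ge0$,
$$R(\chi_jh)\to R(wh)\qquad\text{pointwise on }\mathcal S.\tag{4.7}$$
Indeed, fix $y$. If $w(\cdot,y)$ is constant, this is the Riemann–Lebesgue lemma for a periodic function. If $w(\cdot,y)$ takes finitely many values, split the integral over its level sets. In general, enclose $w(\cdot,y)$ between two such functions that are uniformly close.

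Since $\tilde\mu_f(Rb)=\nu_f(\mathcal S)<\infty$, dominated convergence with (4.2), (4.6) and (4.7) gives
$$\nu_f(\{g_j\ne f\})\le\tilde\mu_f\big(R(\chi_jb)\big)\to\nu_f(w)<\zeta .$$

Next, let $0\le u_j\to u$ pointwise and boundedly. Then
$$L^{[k]}_{g_j}u_j=R\big((1-\chi_j)N_f^{[k]}u_j+\chi_jN_g^{[k]}u_j\big)\to L_\sigma^{[k]}u$$
pointwise and boundedly. To see this, first replace $u_j$ by $u$ using dominated convergence, and then apply (4.7). By induction, $(L^{[k]}_{g_j})^nb\to(L^{[k]}_\sigma)^nb$ for each $n$. Fatou's lemma and (4.5) yield
$$\liminf_jJ(g_j,0,x)\ge\Phi^{[k]}(\sigma,T)>M.$$
Thus $f':=g_j$ satisfies (4.4) for large $j$.

*Step 4: the gliding hump.* For $f\in\Pi_m^d$, define a measure $\Gamma_f$ on the finite sequences of points of $\mathcal S$. The empty sequence has mass $b(0,x)$. On sequences of length $n\geq1$, the measure is
$$\gamma(dz_1)P_f(z_1,dz_2)\cdots P_f(z_{n-1},dz_n)\,N_fb(z_n).$$
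The total mass of $\Gamma_f$ is $J(f,0,x)<\infty$. If $f=f'$ on a Borel set $G$, then $\Gamma_f$ and $\Gamma_{f'}$ agree on the sequences contained in $G$.

Let $\Lambda_f(F)$ be the mass of the sequences that meet $F$. For every $n$,
$$\Lambda_f(F)\le\Gamma_f(\text{length}>n)+\sum_{i\le n}\Gamma_f(z_i\in F).$$
Each finite measure $\Gamma_f(z_i\in\cdot)$ is absolutely continuous with respect to $\mu_f$, and hence with respect to $\nu_f$, because $b>0$. Therefore $\Lambda_f(F)\to0$ as $\nu_f(F)\to0$.

By (4.4), we can now choose $f_1,f_2,\dots\in\Pi_m^d$ successively so that
$$J(f_i,0,x)>i,\qquad\Lambda_{f_i}(F_i)<2^{-i},\qquad\text{where }F_i:=\{f_{i+1}\ne f_i\}.$$
The sets $G_j:=\mathcal S\setminus\bigcup_{i\ge j}F_i$ increase with $j$, and $f_i=f_j$ on $G_j$ for $i\ge j$. So there is $f_\infty\in\Pi_m^d$ that equals $f_j$ on $G_j$ for every $j$ and equals $f_1$ outside $\bigcup_jG_j$.

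A sequence not contained in $G_j$ meets $F_i$ for some least $i\ge j$, and it is then contained in $\{f_j=f_i\}$. The $\Gamma_{f_j}$-mass of all sequences not contained in $G_j$ is therefore at most $\sum_{i\ge j}\Lambda_{f_i}(F_i)\le2^{1-j}$. It follows that
$$J(f_\infty,0,x)\ge j-2^{1-j}\qquad\text{for every }j,$$
which is a contradiction. □

We can now state the main result.

**Theorem 4.1** *Under Assumptions 3.1 and 3.2, the following assertions hold for every $\delta\ne0$.*

*(a) $J_\delta^*$ is the minimal solution of (3.2), and $J^*_\delta=\operatorname{opt}_{f\in\Pi_m^d}J_\delta(f)$. If $J_\delta^*(t,x)<\infty$, then $J^*_\delta(\cdot,x)$ is absolutely continuous on $[t,T]$ and satisfies (3.3).*

*(b) There is one $f^*\in\Pi_m^d$ that is optimal at every $(t,x)$ with $\delta>\delta_*(t,x)$. In particular, it is optimal everywhere if $\delta>0$. If $\delta>\delta_*(t,x)$ and $J^*_\delta(t,x)<\infty$, then $f^*(s,x)$ attains the optimum in (3.3) for a.e. $s\in[t,T]$.*

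*(c) If $\psi$ solves (3.2) and $\psi\le CJ^*_\delta$ on $\mathcal S$ for a constant $C$, then $\psi=J_\delta^*$ at every $(t,x)$ with $\delta>\delta_*(t,x)$.*

*(d) If $\delta<\delta_*(t,x)$, then $J^*_\delta(t,x)=\infty$, and some policy in $\Pi_m^d$ is optimal at $(t,x)$.*

*Consequently, for each $(t,x)$, an optimal deterministic Markov policy exists for all nonzero $\delta$ except possibly $\delta=\delta_*(t,x)$.*

*Proof* For $\delta>0$, apply Proposition 4.1. For $\delta<0$, part (a) follows from Proposition 4.2, parts (b) and (c) from Proposition 4.3 (with $\psi=J^*_\delta$ for (b)), and part (d) from Proposition 4.4. □

**Remark 4.2** The policy in (d) may depend on $(t,x)$. When the value is finite, there is also a statement for all initial states at once. Suppose that $J^*_\delta(0,x)<\infty$ for every $x$. Then $\delta\ge\bar\delta:=\sup_x\delta_*(0,x)$. By (b), a single policy is optimal at $(0,x)$ for all $x$, except possibly when $\delta=\bar\delta$.

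If a drift function is available, uniqueness extends to signed functions in a class determined by the data. Only an upper bound on $\delta c$ is required.

**Corollary 4.1** *Suppose that Assumptions 3.1 and 3.2 hold and $\delta\neq0$. Suppose also that there are a Borel function $V\ge1$ and constants $\rho,\ell\ge0$ and $\kappa\in[0,1)$ such that, on $K$,*
$$\int_SV(y)q(dy|x,a)\le\rho V(x),\qquad\delta c(x,a)\le\ell+\frac\kappa T\ln V(x).$$

*(a) We have $J^*\le e^{(\rho+\ell)T}V^\kappa$, and one policy in $\Pi_m^d$ is optimal at every point of $\mathcal S$.*

*(b) For each $\theta\in[\kappa,1)$, $J^*$ is the only real-valued Borel solution of (3.3) on $\mathcal S$ that is absolutely continuous in time and bounded in modulus by a multiple of $V^\theta$.*

*Proof* For $0\le\vartheta\le1$, concavity gives $\int V^\vartheta(y)q(dy|x,a)\le\rho V^\vartheta(x)$. Given $p\ge1$, $\vartheta_0\ge0$ and $t_1\in[0,T]$, put
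$$W(s,x):=e^{(\rho+p\ell)(t_1-s)}\,V(x)^{\vartheta_0+p\kappa(t_1-s)/T}.$$
Let $[t_0,t_1]$ be an interval on which the exponent of $V$ is at most one. On this interval,
$$W'(s,x)+p\delta c(x,a)W(s,x)+\int_S W(s,y)q(dy|x,a)\le0\qquad\text{for all }a\in A(x).$$
Integration gives, for $t\in[t_0,t_1]$,
$$W(t,x)\ge e^{-m^{(p)}(x)(t_1-t)}W(t_1,x)+\int_t^{t_1}e^{-m^{(p)}(x)(s-t)}\sup_aN^{(p)}W(s,x,a)\,ds.\tag{4.8}$$

(a) Take $t_0=0$, $t_1=T$, $\vartheta_0=0$ and $p\kappa\le1$. By (4.8) and Lemma 3.3(a), $J_{p\delta}(\pi)\le W$ for all $\pi$. The choice $p=1$ gives the bound. A choice $p>1$ shows that $\delta>\delta_*(t,x)$ everywhere, so Theorem 4.1(b) applies.

(b) By (a) and Theorem 4.1(a), $J^*$ is such a solution. Let $\psi_1,\psi_2$ be two of them, with $|\psi_i|\le CV^\theta$. Choose $p>1$ and $h>0$ with $p\theta+p\kappa h/T\le1$. Since $NV\le(\rho+2m)V$, Lemma 3.1(c) shows that $N\psi_i$ is continuous in $a$.

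Let $f\in\Pi_m^d$ minimize $N\psi_2$ if $\delta>0$, and maximize $N\psi_1$ if $\delta<0$. Since $\psi_i=B\psi_i$, in both cases $u:=(\psi_1-\psi_2)^+$ satisfies $u\le L_fu$.

Suppose that $u=0$ on $[t_1,T]\times S$; this is true for $t_1=T$. Take $\vartheta_0=p\theta$ and $t_0=(t_1-h)^+$. Let $\widehat W$ equal $(2C)^pW$ on $[t_0,t_1]\times S$, equal $0$ after $t_1$, and equal $\infty$ before $t_0$. Then $u^p\le\widehat W$, and $\widehat W\ge L_f^{(p)}\widehat W$ by (4.8). By Lemma 3.4, $u=0$ on $[t_0,T]\times S$.

After finitely many such steps, $\psi_1\le\psi_2$ on $\mathcal S$. By symmetry, $\psi_1=\psi_2$. □

**Remark 4.3** Under Assumption 3.1, (H1) and (H2), Corollary 4.1 applies with $V=V_0$ and $\kappa=1/2$. If (H3) also holds, it applies again with $V=V_1^2$ and $\kappa=1/8$, because $V_0\le M^{1/2}V^{1/4}$. The choice $\theta=1/4$ then gives uniqueness among $V_0$-bounded functions. By (3.3), the derivative of $J^*$ is bounded by a multiple of $V_0^2$, and hence of $V_1$. This recovers Theorem 4.1 of Guo and Zhang (2019), for both signs of $\delta$ and without (H4).

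## 5 Examples

We first return to the example of Guo and Zhang (2019).

**Example 5.1** (Cash flow) Let $S=\mathbb R$. The process leaves $x$ at rate $\lambda(x,a)\le M(1+x^2)$ and jumps according to a normal law with mean $x$ and fixed positive variance. The action sets are compact, and $\lambda$ and $c$ are Borel and continuous in $a$.

Condition (H1) holds with $V_0=1+x^2$, so Assumptions 3.1 and 3.2 hold. Theorem 4.1 therefore applies to every such cost, whereas Guo and Zhang (2019) require a logarithmic bound on $|c|$.

For instance, let $\delta c(x,a)=\frac{3}{4T}\ln(1+x^2)$ for $x\ge0$ and $\delta c(x,a)=-|x|^3$ for $x<0$. By Corollary 4.1, the value is finite and an optimal policy exists. If $\lambda\not\equiv0$, no function $V_0$ satisfies both (H1) and (H2), because $e^{2T|y|^3}$ is not integrable over $(-\infty,0)$ under a normal law. The cost is unbounded below, so the results of Guo and Zhang (2020) do not apply either.

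The sharpness of our results follows from a stopping problem in which it always pays to wait. This device is familiar from positive dynamic programming (Blackwell 1967). Put
$$\beta_n:=2^{n+2},\qquad k_n:=1-2^{-n}\qquad(n\ge1).$$
Let $\xi_n$ be independent exponential variables with rates $\beta_n$, and let $\Theta_n:=\xi_1+\dots+\xi_n$. Since $\mathbb E\Theta_\infty=1/4$, we have $\mathbb P(\Theta_\infty\le1/2)\ge1/2$. For a randomized stopping rule $\tau\in\{1,2,\dots,\infty\}$ based on $(\Theta_n)$, let
$$v(\tau):=\mathbb E\big[k_\tau I_{\{\tau<\infty,\ \Theta_\tau\le1\}}\big].$$

**Lemma 5.1** *No stopping rule maximizes $v$.*

*Proof* Suppose that $\tau$ does. On $\{\tau=n,\ \Theta_n\le1/2\}$, stopping one step later has conditional reward at least
$$k_{n+1}\big(1-e^{-\beta_{n+1}/2}\big)>k_{n+1}-2^{-n-1}=k_n .$$
So all these events are null, and $\tau=\infty$ almost surely on $\{\Theta_\infty\le1/2\}$. But then
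$$v(\tau\wedge n)\ge\mathbb E\big[k_\tau I_{\{\tau\le n,\ \Theta_\tau\le1\}}\big]+k_n/2\longrightarrow v(\tau)+1/2,$$
a contradiction. □

**Example 5.2** Let $T=1$ and $S=\{0,1,2,\dots\}$. State $0$ is absorbing and has zero cost. In each state $n\ge1$ there are two actions, *go* and *stop*. We consider three models, all of which satisfy Assumption 3.1.

- **Model I** ($\delta=-1$). Under *go*, the cost is $0$, and the process jumps to $n+1$ and to $0$ at rate $\beta_n/2$ each. Under *stop*, the cost is $-2^n\beta_nk_n$, and the process jumps to $0$ at rate $\beta_n+2^n\beta_nk_n$.
- **Model II** ($\delta=1$). Under *go*, the cost is $0$, and the process jumps to $n+1$ at rate $\beta_n$. Under *stop*, the cost is $-\beta_nk_n$, and the process jumps to $0$ at rate $\beta_n(1-k_n)$. This model can explode. As in Guo and Zhang (2019), we let it accrue no further cost after explosion, so the criterion is $\lim_j\mathbb E Z_{T_j\wedge1}$.
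- **Model III** (any $\delta\neq0$). This is Model I with the action *stop* removed.

**Proposition 5.1** *(a) Model I satisfies Assumption 3.2, and $J^*_{-1}(0,1)\le3$. No policy in $\Pi$ is optimal at $(0,1)$.*

*(b) In Model II, no policy in $\Pi$ is optimal at $(0,1)$.*

*(c) Model III satisfies (H1), (H2) and (H4), but (3.3) has two nonnegative $V_0$-bounded solutions that are absolutely continuous in time.*

*Proof* In Model I, each jump leads to $0$ with conditional probability at least $1/2$, so there is no explosion.

In Models I and II, $\delta c(n,a)-q(n,a)=-\beta_n$ for both actions. Define
$$Y_j(\pi,t,n):=\begin{cases}2^{-n}\,\mathbb E^\pi_{t,n}[Z_{T_j\wedge1}-1]&\text{in Model I},\\[2pt] \mathbb E^\pi_{t,n}[1-Z_{T_j\wedge1}]&\text{in Model II}.\end{cases}$$
Let $r_s$ be the probability that $\pi_0$ assigns to *stop* at time $s$. In both models $Y_0=0$, and conditioning on the first jump gives
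$$Y_{j+1}(\pi,t,n)=\int_t^1\beta_ne^{-\beta_n(s-t)}\big[r_sk_n+(1-r_s)Y_j(\pi',s,n+1)\big]ds .$$
Hence $Y_j(\pi,0,1)=\mathbb E[k_\tau I_{\{\tau\le j,\ \Theta_\tau\le1\}}]$, where the conditional stopping probabilities of $\tau$ are the probabilities that $\pi$ assigns to *stop*. Up to time $1$, every stopping rule arises from a policy in this way.

The process $Z$ is monotone in both models, so we may let $j\to\infty$. The criterion equals $1+2v(\tau)$ in Model I, where it is maximized. It equals $1-v(\tau)$ in Model II, where it is minimized. Parts (a) and (b) now follow from Lemma 5.1.

For (c), take $V_0(0):=1$ and $V_0(n):=1+2^n$ for $n\geq 1$. Then $\int V_0\,dq=0$ and $\beta_n\le4V_0(n)$, so (H1) holds. Conditions (H2) and (H4) are trivial. The constant $1$ solves (3.3).

Let $F_n$ be the distribution function of $\sum_{j\ge n}\xi_j$. It satisfies $F_n(0)=0$ and $F_n'=\beta_n(F_{n+1}-F_n)$. Therefore
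$$\psi(t,0):=1,\qquad\psi(t,n):=1+2^nF_n(1-t)$$
is a second solution, and $1\le\psi\le V_0$. □

**Remark 5.1** By Theorem 4.1 and part (a), $\delta_*(0,1)=-1$ in Model I. An optimal policy at $(0,1)$ thus exists for every nonzero $\delta$ other than $-1$. Rescaling the cost moves the exception to any prescribed negative number.

Part (b) shows that the existence theorem of Guo and Zhang (2020), which allows explosion, does not extend to signed costs. Part (c) shows that $\theta<1$ cannot be relaxed in Corollary 4.1. The mechanism there is the known one of an explosive $V_0$-transform of the chain (Spieksma 2015).
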